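# Simulating Strong Partition Queries by Weak Ones: Nearly Tight Query and Round Complexities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden partition of $n$ elements is examined through subsets of size at most $s$. A *strong* query reveals how the subset is partitioned, and a *weak* query reveals only how many classes it meets. Black, Mazumdar and Saha (COLT 2025) showed that, for $s\le\sqrt n$, the two types have the same randomized complexity up to logarithmic factors when an arbitrary partition must be learned non-adaptively. We determine how far this equivalence extends to other tasks, such as learning a partition from a known family.

Fix $r\ge1$ and let $n\le Q\le n^2/s^2$. For every $R\ge 1$, we find up to polylogarithmic factors the worst-case number of weak queries that a randomized $R$-round algorithm needs to simulate an $r$-round algorithm making $Q$ strong queries. With $2r$ rounds, $\widetilde O(Q)$ weak queries always suffice. With anywhere from $r$ to $2r-1$ rounds, the cost is $\widetilde\Theta(Q\sqrt s)$, provided $Q\le n^2/s^{7/2}$. In the same range, preserving both the rounds and the query count requires weak queries of size $\widetilde\Theta(s^{3/2})$. The lower bounds hold even when every class has at most two elements.

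## 1 Introduction

In partition learning, an algorithm must recover a hidden partition $\mathcal P$ of an $n$-element universe $U$ by asking an oracle about subsets. The problem was first studied for queries on pairs [RS07], and later for larger sets [CL24, BLMS24]. Black, Mazumdar and Saha [BMS25] compared two oracles on sets $S$ of size at most $s$. The **weak** oracle returns $\mathsf{count}(S,\mathcal P)$, the number of classes that meet $S$. The **strong** oracle returns the restriction of $\mathcal P$ to $S$.

A strong answer can be about $s$ times longer than a weak one. Nevertheless, [BMS25] proved that for $s\le\sqrt n$, randomized non-adaptive learning takes $\widetilde\Theta(n^2/s^2)$ queries of either type. They also matched their $r$-round strong query algorithm with an $r$-round weak query algorithm, up to logarithmic factors, whenever the query count is at least $n$.

**Is the equivalence a property of the oracles?** These results concern an algorithm that knows nothing about $\mathcal P$ except a bound on the number of classes. Often more is known. In crowdsourced entity resolution, for example, a machine first selects small groups of records that may contain duplicates, and workers inspect only those groups [WKFF12]. The strongest extension of [BMS25] would say that *any* algorithm making $Q\ge n$ strong queries can instead use $\widetilde O(Q)$ weak queries, with the same size and the same number of rounds.

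We show that this fails by a factor of $\sqrt s$, already for one round and for exactly this kind of side information. We also show that $\sqrt s$ is the largest possible loss, up to logarithmic factors.

**Paying with rounds.** The extension becomes true if each strong round may be replaced by two weak rounds. For every fixed $r$, this doubling is necessary: over a wide range of parameters, $2r-1$ weak rounds are no better in the worst case than $r$.

**Organization.** Section 1.1 states the results, and Section 2 proves the lower bounds. Section 3 develops a non-adaptive subroutine, from which Section 4 derives the simulations. Sections 2.1 and 3.1 outline the two main arguments.

### 1.1 Results

An $r$-round algorithm asks its queries in $r$ batches, each depending only on earlier answers. Query counts are worst-case. An algorithm *learns* a family $\mathcal F$ of partitions if it outputs $\mathcal P$ with probability at least $2/3$ for every $\mathcal P\in\mathcal F$.

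A weak query algorithm *simulates* a strong query algorithm $\mathcal A$ if, for every partition, it reproduces all queries and answers of $\mathcal A$ with probability at least $1-1/n$. If $\mathcal A$ is randomized, its coins are drawn and fixed first. Our simulations are randomized. Tildes hide fixed powers of $\log n$, and when $r$ is said to be fixed, constants may depend on $r$.

For $s\ge2$ and $n\le Q\le n^2/s^2$, define

$$
B^*=\begin{cases}
n^2/s^2 & \text{if } 1\le R<r,\\
\min\{Q\sqrt s,\ n^2/s^2\} & \text{if } R=r,\\
\min\{Q\sqrt s,\ (Qn/s)^{2/3}\} & \text{if } r<R<2r,\\
Q & \text{if } R\ge 2r.
\end{cases}
$$

#### 1.1.1 Lower Bounds

**Theorem 1.1 (Weak query lower bound).** *Fix $r\ge1$. Let $n$ be sufficiently large, $s\ge2$, $n\le Q\le n^2/s^2$ and $R\ge1$. There is a family $\mathcal F$ of partitions, with all classes of size at most two, such that:*

1. *a deterministic $r$-round algorithm learns $\mathcal F$ with at most $Q$ strong queries of size at most $s$;*
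2. *every randomized $R$-round algorithm that learns $\mathcal F$ with weak queries of size at most $s$ makes $\widetilde\Omega(B^*)$ queries.*

For example, with $s=\lfloor n^{2/5}\rfloor$, some family can be learned with $n$ non-adaptive strong queries but needs $\widetilde\Omega(n^{6/5})$ non-adaptive weak ones.

The lower bound methods in [BLMS24, BMS25] cannot give such a separation. Counting partitions gives bounds of at most $\widetilde O(n)$, and reduction to pair queries applies equally to both oracles.

#### 1.1.2 Simulations

**Theorem 1.2 (Simulation).** *Let $2\le s\le n$. Every $r$-round algorithm making at most $Q$ strong queries of size at most $s$ can be simulated by weak queries of size at most $s$ in each of the following ways:*

1. *in $r$ rounds with $\widetilde O(Q\sqrt s+rn)$ queries;*
2. *in $2r$ rounds with $\widetilde O(Q+rn)$ queries;*
3. *in $r+1$ rounds with $\widetilde O((Qn/s)^{2/3})$ queries, if $r$ is fixed and $n\le Q\le n^2/s^2$.*

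The only earlier general simulations we know with this few rounds follow from the non-adaptive learners of [BLMS24, BMS25]. Learning each queried set separately costs $\widetilde O(Qs)$. Learning all of $\mathcal P$ costs $\widetilde O(n^2/s^2+n)$. The second bound and Theorems 1.1 and 1.2 give the full tradeoff.

**Corollary 1.3.** *Fix $r$, and let $s\ge2$ and $n\le Q\le n^2/s^2$. For every $R\ge1$, the worst-case cost of simulating $Q$ strong queries in $r$ rounds by weak queries in $R$ rounds, both of size at most $s$, is $\widetilde\Theta(B^*)$.*

The term $n$ in Theorem 1.2 cannot be dropped. On partitions with at most two classes, $\lfloor n/s\rfloor$ disjoint strong queries reveal $\Omega(n)$ bits, while a weak query reveals one bit.

One can also pay with query size instead of rounds.

**Theorem 1.4 (Larger weak queries).** *Fix $r$, and let $2\le s\le\sigma\le s^{3/2}$ and $n\le Q\le n^2/s^3$. The worst-case cost of simulating $Q$ strong queries of size at most $s$ in $r$ rounds, by weak queries of size at most $\sigma$ in $r$ rounds, is $\widetilde\Theta(Qs^{3/2}/\sigma)$.*

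Our separating families are not closed under relabeling $U$. We leave open whether doubling the rounds is ever necessary for families that are.

### 1.2 Additional Related Work

Chakrabarty and Liao [CL24] learn an arbitrary partition with $O(n)$ adaptive weak queries of unrestricted size. Chakrabarty, Dudeja and Saulpic [CDS26] showed that randomization circumvents the deterministic round lower bound of [BMS25]. In particular, three rounds and $\widetilde O(n+nk/s^2)$ weak queries suffice for a known number $k$ of classes. These works do not address general simulation.

Several of our ingredients have precedents. We use the non-adaptive learner of [BMS25] as a black box, and we borrow their device of linking many small instances through a common random sample. Subtracting known structure from an answer after the query has been made comes from [BLMS24, BMS25]. Locating a hidden edge with a cover-free family is standard in graph learning; see [AC08, AB19], and [ABK+04] for hidden matchings. Sampling at many scales and charging successes to merges of components is in the spirit of [KKT95, AGM12].

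Our layered instance follows the pointer-chasing approach to round lower bounds [NW93, CG18]. The effect of bounded test size on non-adaptive group testing is studied in [GGJZ19].

## 2 Lower Bound for Weak Queries

We derive our separations from the following theorem. Its instance has $r$ layers, and layer $j$ contains $d_j$ classes of size two. The layers in $D$ cost a weak query algorithm two rounds each, and the others cost one.

**Theorem 2.1 (Layered lower bound).** *For every $r\ge1$ there is $c>0$ such that the following holds for all sufficiently large $n$. Let $s$ be even, and let $\sigma,q,d_1,\dots,d_r$ be integers with*
$$s\le\sigma\le n/(rs),\qquad q\ge1,\qquad 20\ln n\le d_j\le s/2.$$
*There is a family $\mathcal F$, with classes of size at most two, that is learned deterministically by $r$ rounds of $q$ strong queries of size $s$. Moreover, let $D\subseteq[r]$ and suppose that*

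$$B\le \frac{c\,n^2}{\sigma^2d_j}\quad\text{for all } 2\le j\le r, \tag{1}$$

$$B\le \frac{c}{\ln^2 n}\min\Big\{\frac{n^2}{\sigma^2},\ \frac{qs\sqrt{d_j}}{\sigma}\Big\}\quad\text{for all } j\in D. \tag{2}$$

*Then no randomized algorithm learns $\mathcal F$ in $r+|D|-1$ rounds with $B$ weak queries of size at most $\sigma$.*

**Warm-up: one round, informally.** Publish $q$ random blocks of size $s$, and hide a perfect matching in one of them. A strong query to every block finds the matching.

A weak query that takes $y$ elements from the chosen block contains a matched pair with probability about $\min\{1,y^2/s\}$. Per element spent, the best choice is $y\approx\sqrt s$. So when the blocks overlap little, one weak query is useful for only about $\sqrt s$ blocks. Each block needs about $s$ useful queries, since it may hold about $s$ bits. This suggests a cost of $qs/\sqrt s=q\sqrt s$.

### 2.1 Proof Overview

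With two rounds the warm-up instance is easy: first locate the block, then learn its matching. To make the algorithm pay these two rounds $r$ times, we let the matching in one layer select the list of candidate blocks in the next.

The difficulty is that the first of the two rounds already leaks information about the matching. This could let the algorithm start on the next layer early. We show that the matchings consistent with the leak usually form a large set with a short description, which we call a *cell*. There are few enough cells that a random table of blocks is well spread over all large cells at once. The leak therefore does not help the algorithm find any pair in the next layer.

### 2.2 Proof of Theorem 2.1

**Construction of $\mathcal F$.** Put $m=s/2$ and $\nu=\lfloor n/(rs)\rfloor$. Then $\nu\ge\sigma$ and $\nu s\ge n/(2r)$. Choose $r$ disjoint *layers* in $U$, each made of $s$ disjoint *columns* of $\nu$ elements. A *block* of a layer consists of one element from each of its columns.

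Let $\mathcal M_j$ be the set of matchings with $d_j$ edges between $\{1,\dots,m\}$ and $\{m+1,\dots,s\}$. Then

$$e^{d_j}\le d_j!\le|\mathcal M_j|\le m^{2d_j}\le n^s. \tag{3}$$

Let $\mathcal M_0=\{\pi_0\}$ contain one dummy symbol. Below we fix a table containing a block $S_j(\pi,i)$ of layer $j$ for each $j\in[r]$, $\pi\in\mathcal M_{j-1}$ and $i\in[q]$.

A member of $\mathcal F$ is specified by choices $\omega_j=(i_j,\pi_j)\in[q]\times\mathcal M_j$ for $j\in[r]$. For each edge $\{u,v\}$ of $\pi_j$, the elements of $S_j(\pi_{j-1},i_j)$ in columns $u$ and $v$ form a class, called a *planted pair*. All other elements are singletons. Thus $\mathsf{count}(T,\mathcal P)$ equals $|T|$ minus the number of planted pairs in $T$. The partition determines $\pi_1,\dots,\pi_r$.

In round $j$, the strong query algorithm knows $\pi_{j-1}$ and queries $S_j(\pi_{j-1},i)$ for every $i\in[q]$. It sees all planted pairs of layer $j$ and reads off $\pi_j$. This proves the first assertion for any table.

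**Choice of the table.** For $A\subseteq[s]$, let $e_\pi(A)$ be the number of edges of $\pi$ inside $A$. A *cell* of $\mathcal M_j$ is the solution set of a system of equations $e_\pi(A)=v$, with $0\le v\le m$, in which at most $m$ equations have $v\ne0$.

For $\pi\in\mathcal M_{j-1}$, let $\eta_j(T,\pi)$ be the probability that $T$ contains a planted pair of layer $j$, when $\pi_{j-1}=\pi$ and $\omega_j$ is uniform. We prove the next lemma in Section 2.4.

**Lemma 2.2 (Spread table).** *Let $C_r=340r^2$. There is a table such that the following hold for every $T\subseteq U$ with $|T|\le\sigma$.*

1. *For all $j\in[r]$ and $\pi\in\mathcal M_{j-1}$,*
$$\eta_j(T,\pi)\le C_r\Big(\frac{\sigma^2d_j}{n^2}+\frac{\sigma\sqrt{d_j}\ln n}{sq}\Big).$$
2. *For all $j\ge2$ and every cell $\mathcal C\subseteq\mathcal M_{j-1}$ with $|\mathcal C|\ge n^5$,*
$$\frac1{|\mathcal C|}\sum_{\pi\in\mathcal C}\eta_j(T,\pi)\le C_r\frac{\sigma^2d_j}{n^2}.$$

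Fix this table and set $c=1/(68rC_r)$. Draw $\omega_1,\dots,\omega_r$ independently and uniformly. By averaging over the coins, it suffices to show that a deterministic algorithm identifies $\pi_r$ with probability at most $1/2$. We may assume it obeys its query and size bounds on every sequence of answers, including inconsistent ones.

**The truncated run.** Treat the final guess of $\pi_r$ as one extra round with no queries. Divide the resulting $r+|D|$ rounds into consecutive *phases* $1,\dots,r$. Phase $j$ has two rounds if $j\in D$, and one otherwise.

In the *truncated run*, queries in phase $j$ are answered as though only layers $1,\dots,j$ had planted pairs. For $j<r$, let $\mathcal E_j$ be the event that some query in phases $1,\dots,j$ of this run contains a planted pair of layer $j+1$. If no $\mathcal E_j$ occurs, all truncated answers are correct, so the truncated and real runs coincide.

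Define a *view* $V_j$ as follows. It consists of $\omega_1,\dots,\omega_{j-1}$ and $i_j$. If $j\in D$, it also includes a vector $\mathbf a_j$. This vector lists, for each query in the first round of phase $j$, the number of planted pairs of layer $j$ in that query.

In the truncated run, all queries up to and including the first round of phase $j$ depend only on $\omega_1,\dots,\omega_{j-1}$. If $j\in D$, the answers in that round are determined by $V_j$. Hence $V_j$ determines every query in phases $1,\dots,j$, and $V_r$ determines the guess.

Given $V_j$, the matching $\pi_j$ is uniform on the set $\mathcal C_j$ of matchings consistent with $\mathbf a_j$. For $j\notin D$ we take $\mathcal C_j=\mathcal M_j$. If $j<r$, then $\omega_{j+1}$ is independent of $(V_j,\pi_j)$. Call $V_j$ *good* if $\mathcal C_j$ is a cell of size at least $n^5$.

**Claim 2.3.** *Each $V_j$ is good with probability at least $1-16cC_r-n^{-5}$.*

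*Proof.* For $j\notin D$, the view is always good by (3). Let $j\in D$, write $d=d_j$, and let $Z$ be the number of nonzero entries of $\mathbf a_j$. Conditioning on $\omega_1,\dots,\omega_{j-1}$ fixes the relevant queries. Lemma 2.2(1) and (2) give

$$\mathbb E Z\le BC_r\Big(\frac{\sigma^2d}{n^2}+\frac{\sigma\sqrt d\ln n}{sq}\Big)\le\frac{2cC_r\,d}{\ln n}.$$

Put $z=d/(8\ln n)\le m$. By Markov's inequality, $\Pr[Z>z]\le16cC_r$.

Now condition on $i_j$ as well, which fixes the block. An entry of $\mathbf a_j$ imposes an equation $e_{\pi_j}(A)=v$, where $A$ is the set of columns in which the query meets the block. So $\mathcal C_j$ is a cell whenever $Z\le z$.

Since $B\le n^2$, at most $(Bs+1)^z\le n^{4z}=e^{d/2}$ possible vectors $\mathbf a_j$ have at most $z$ nonzero entries. By (3),

$$\Pr\big[Z\le z\text{ and }|\mathcal C_j|<n^5\big]\le e^{d/2}\,n^5\,e^{-d}\le n^{-5}.\qquad\square$$

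Condition on a good $V_j$ with $j<r$. Lemma 2.2(2), a union bound over the queries, and (1) show that $\mathcal E_j$ has probability at most $BC_r\sigma^2d_{j+1}/n^2\le cC_r$. Given a good $V_r$, the truncated run guesses $\pi_r$ with probability at most $n^{-5}$. The real run therefore succeeds with probability at most

$$r\,(17cC_r+2n^{-5})\le 1/2.$$

This proves Theorem 2.1. $\square$

### 2.3 Proof of Theorem 1.1 and the Lower Bound in Theorem 1.4

**Any number of rounds.** Take $g=\lfloor\sqrt Q\rfloor$ disjoint groups of $\lfloor s/2\rfloor$ elements. They fit in $U$ because $Q\le n^2/s^2$. Plant a single pair whose elements lie in different groups. Strong queries to the $\binom g2\le Q$ unions of two groups find it.

There are $N=\Omega(Qs^2)$ candidate pairs. Follow a deterministic weak query algorithm along the path on which every answer equals the size of its query. Its $B$ queries cover at most $Bs^2/2$ candidates, and it gives the same output on all other candidates. For a uniformly random pair, it succeeds with probability at most $(Bs^2/2+1)/N$. Hence $B=\Omega(Q)$ for every $R$, which settles the case $R\ge2r$.

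**Choosing parameters.** Let $d_0=\lceil20\ln n\rceil$. We apply Theorem 2.1 with block size $s'$ and weak query size $\sigma'=\max\{\sigma,s'\}$, where $\sigma=s$ for Theorem 1.1.

- If $s\ge2d_0$, take $s'=2\lfloor s/2\rfloor$ and $q=\lfloor Q/r\rfloor$.
- If $s<2d_0$, take $s'=2d_0$ and $q=\lfloor Q/(rs'^2)\rfloor$. The strong query algorithm replaces each block by all pairs in it.

In both cases the strong query algorithm meets its bounds. Also $s'=\widetilde\Theta(s)$, $\sigma'=\widetilde\Theta(\sigma)$ and $q=\widetilde\Theta(Q)$.

For Theorem 1.1, suppose first that $rs'\sigma'>n$. Then $B^*\le n^2/s^2=\widetilde O(n)=\widetilde O(Q)$, and the previous bound suffices. Otherwise Theorem 2.1 applies, with the following choices.

- **$R<r$.** Take $D=\emptyset$ and all $d_j=d_0$. The bound is $\widetilde\Omega(n^2/s^2)$.
- **$R=r$.** Take $D=\{1\}$, $d_1=s'/2$, and $d_j=d_0$ for $j\ge2$. The bound is $\widetilde\Omega(\min\{Q\sqrt s,n^2/s^2\})$.
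- **$r<R<2r$.** Take $D=[r]$. Let every $d_j$ equal the integer $d\in[d_0,s'/2]$ nearest to $(n^2/(Qs^2))^{2/3}$. The bound is
$$\widetilde\Omega\big(\min\{Q\sqrt d,\ n^2/(s^2d)\}\big)=\widetilde\Omega\big(\min\{Q\sqrt s,\ (Qn/s)^{2/3}\}\big).$$

In Theorem 1.4 we have $s\le n^{1/3}$ and $\sigma\le n^{1/2}$, so $rs'\sigma'\le n$ for large $n$. The choice made for $R=r$ gives $\widetilde\Omega(\min\{Qs^{3/2}/\sigma,\ n^2/\sigma^2\})$. The first term is the smaller one, because $Qs^{3/2}\sigma\le Qs^3\le n^2$. $\square$

### 2.4 Deferred Proof: The Spread Table

*Proof of Lemma 2.2.* Choose all blocks independently, each taking an independent uniform element from every column. Fix $j$ and $T$, and set

$$\lambda=s/\sqrt{d_j}\ge1,\qquad\theta=\sigma/\nu\le1,\qquad h(y)=\min\{1,\ y(y-1)/\lambda^2\}.$$

Each possible edge belongs to a uniform matching of $\mathcal M_j$ with probability $d_j/m^2$. So if that matching is planted on a block $S$, then $T$ contains one of its pairs with probability at most $2h(|T\cap S|)$. Therefore

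$$\eta_j(T,\pi)\le\frac2q\sum_{i=1}^q h\big(|T\cap S_j(\pi,i)|\big). \tag{4}$$

For a random block $S$, the variable $Y=|T\cap S|$ is a sum of independent Bernoulli variables. Their means $p_1,\dots,p_s$ sum to at most $\theta$. Hence

$$\mathbb E\big[Y(Y-1)e^Y\big]=\sum_{u\ne v}e^2p_up_v\prod_{w\ne u,v}\big(1+(e-1)p_w\big)\le e^{e+1}\theta^2\le42\theta^2.$$

We have $\lambda h(y)\le\min\{\lambda,y^2/\lambda\}\le y$. Using $e^x\le1+xe^x$, we obtain

$$\mathbb E\,e^{\lambda h(Y)}\le1+\frac{\mathbb E[Y(Y-1)e^Y]}{\lambda}\le e^{42\theta^2/\lambda}.$$

Consider $g$ independent blocks, with intersection sizes $Y_1,\dots,Y_g$. Markov's inequality applied to $\exp(\lambda\sum_i h(Y_i))$ shows that, except with probability $e^{-t}$,

$$\frac1g\sum_{i=1}^g h(Y_i)\le\frac{42\theta^2}{\lambda^2}+\frac{t}{\lambda g}\le\frac{168r^2\sigma^2d_j}{n^2}+\frac{t}{\lambda g}. \tag{5}$$

For item 1, use (5) with $g=q$ and $t=4\sigma\ln n$. There are at most $r\,n^s\,n^{2\sigma}$ choices of $(j,\pi,T)$, so the total failure probability is at most $rn^{-\sigma}$. Now apply (4).

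For item 2, we first count cells. The equations with $v=0$ together forbid a subset of the $m^2$ possible edges. There are at most $m$ other equations, each with at most $m2^s$ possibilities. So the number of cells is at most

$$2^{m^2}(1+m2^s)^m\le2^{4m^2}=2^{s^2}.$$

Cells are defined without reference to the table. For each cell $\mathcal C$ of size at least $n^5$, apply (5) to the $q|\mathcal C|$ blocks $S_j(\pi,i)$ with $\pi\in\mathcal C$. Take $t=s^2+4\sigma\ln n$, which is at most $2n$. The total failure probability is at most $rn^{-2\sigma}$, and the last term of (5) is at most $2n/n^5\le n^{-2}$. Averaging (4) over $\mathcal C$ gives item 2.

The two failure probabilities sum to less than one, so a suitable table exists. $\square$

## 3 A Non-adaptive Weak Query Subroutine

From now on, *with high probability* (w.h.p.) means with failure probability at most $n^{-C}$, for any desired constant $C$.

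A *draft* is a partition $\mathcal K$ of $U$ in which each part lies inside a class of $\mathcal P$. Write $\mathcal K\preceq\mathcal K'$ if $\mathcal K$ refines $\mathcal K'$. The finest common coarsening $\mathcal K\vee\mathcal K'$ of two drafts is again a draft.

A pair of elements is *missing* from $\mathcal K$ if they lie in the same class of $\mathcal P$ but in different parts of $\mathcal K$. The *defect* of a set $S$ is

$$d_{\mathcal K}(S)=\mathsf{count}(S,\mathcal K)-\mathsf{count}(S,\mathcal P).$$

If the elements of a class in $S$ are spread over $j\ge1$ parts, that class contributes $j-1$ to the defect. This has the following consequences.

- The defect is zero exactly when $S$ contains no missing pair. In that case $\mathcal K$ gives the strong answer for $S$.
- The defect is at most the number of missing pairs in $S$.
- Passing to a coarser draft never increases a defect. Merging the two parts of a missing pair in $S$ lowers the defect of $S$ by one.

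A single weak query to $S$ reveals $d_{\mathcal K}(S)$ for every draft $\mathcal K$, including drafts found later.

**Theorem 3.1 (Mixing subroutine).** *Let $2\le s\le n$, $s\le\sigma\le n^2$ and $1\le q\le n^2$. Suppose we are given a draft $\mathcal K_0$, nonempty sets $S_1,\dots,S_q$ of size at most $s$, and weights $w_i\ge1$ with sum $W$. The non-adaptive algorithm $\mathsf{Mix}$ makes $\widetilde O(n+Ws/\sigma)$ weak queries of size at most $\sigma$. W.h.p. it returns a draft $\mathcal K^*$ with both of the following properties.*

1. $\sum_i w_i\sqrt{d_{\mathcal K^*}(S_i)}\le20Ws/\sigma$.
2. *Let $\mathcal J_i$ be obtained from $\mathcal K_0$ by merging along every missing pair contained in one of $S_1,\dots,S_{i-1}$. If $d_{\mathcal J_i}(S_i)\le w_i^2$ for all $i$, then $d_{\mathcal K^*}(S_i)=0$ for all $i$.*

### 3.1 Proof Overview of Theorem 3.1

A set of defect $d$ shows a missing pair after about $s/\sqrt d$ samples. A query of size $s$ thus has room for samples from about $\sqrt d$ such sets. We concatenate samples from several sets into one sequence, called a *probe*. If a probe has exactly one missing pair, a few queries identify it.

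Other missing pairs can interfere in two ways. They can join samples from different sets, which becomes rare once the heavy classes have been learned. They can also lie within a sample. For these, we show that if missing pairs are frequent, then some scale produces exactly one with good probability. Each such success merges two parts, which can happen at most $n-1$ times. So all but $\widetilde O(n)$ probes suffer little interference.

Formally, a *missing pair of a sequence* is a pair of positions whose entries form a missing pair. Put $p_i=w_i/W$. A *$t$-piece* is generated by choosing a *source* $i$ with probability $p_i$, and then drawing $t$ independent uniform elements of $S_i$. Let $\mu$ be the distribution of a single entry of a piece. Set

$$H=\sum_{t=2}^s\frac1{t-1},\qquad\kappa=\frac1{16H\log_2\sigma},\qquad\rho=\frac{\kappa\sigma}{20sW}.$$

For a large constant $C$, let $M_1=\lceil Cn/\kappa\rceil$ and $M_2=\lceil C\ln n/\rho\rceil$.

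> **Algorithm 1:** $\mathsf{Mix}(\mathcal K_0,(S_i),(w_i),\sigma)$
>
> *Queries, all in one round.*
>
> 1. Run the procedure of Lemma 3.2 with $\mu$ and $L=2\sigma^2$.
> 2. Generate $M_1+M_2$ independent probes. For each one, choose $t\in\{2,\dots,s\}$ with probability $1/((t-1)H)$. Choose $b$ uniformly among the values $1,2,4,\dots$ that are at most $\sigma/t$. Concatenate $b$ independent $t$-pieces.
> 3. Make the queries of Lemma 3.3 for every probe.
>
> *Reconstruction.*
>
> 4. Let $\mathcal K_1$ be the join of $\mathcal K_0$ and the output of line 1. Set $\mathcal K\gets\mathcal K_1$.
> 5. While some probe has exactly one pair missing from $\mathcal K$, merge the two parts of that pair.
> 6. Return $\mathcal K^*=\mathcal K$.

### 3.2 Proof of Theorem 3.1

We use three lemmas, proved in Section 3.3.

**Lemma 3.2 (Heavy classes).** *For any distribution $\mu$ on $U$ and any $L\ge1$, there is a non-adaptive procedure making $\widetilde O(n+nL/\sigma^2)$ weak queries of size at most $\sigma$. W.h.p. it returns a draft in which every class $X$ with $\mu(X)\ge1/L$ is a part.*

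**Lemma 3.3 (Single pair test).** *For any sequence of length at most $\sigma$, there are $O(\log\sigma)$ non-adaptive weak queries of size at most $\sigma$ with the following property. Given their answers and any draft, one can decide whether the sequence has exactly one missing pair, and find that pair if so.*

Call a draft *prepared* if every class $X$ with $\mu(X)\ge1/(2\sigma^2)$ is a part. For a given draft, let $\gamma_i(t)$ be the probability that $t$ independent uniform elements of $S_i$ form a sequence with exactly one missing pair. Define

$$\psi_i=\sum_{t=2}^s\frac{\gamma_i(t)}{t(t-1)},\qquad\Psi=\max\Big\{\frac1\sigma,\ \sum_ip_i\psi_i\Big\}.$$

**Lemma 3.4 (Progress).** *Fix a prepared draft $\mathcal K$. Then $\psi_i\ge\sqrt{d_{\mathcal K}(S_i)}/(20s)$ for every $i$. Moreover, with probability at least $\kappa p_i\psi_i/\Psi$, a random probe has exactly one missing pair and that pair lies within a piece with source $i$.*

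Lemmas 3.2 and 3.3 give the query bound, and show that line 5 needs no further queries. Condition on a successful outcome of line 1. Then $\mathcal K_1$ is a fixed prepared draft, and the probes are still independent.

**Scans.** Line 5 reuses probes, so we analyze a simpler process. The *scan* from a draft $\mathcal J$ reads the probes once, in order. Whenever the current probe has exactly one pair missing from the current draft, it merges along that pair.

If $\mathcal J\preceq\mathcal K^*$, then every draft in the scan refines $\mathcal K^*$. To see this, suppose a probe has exactly one pair missing from a refinement of $\mathcal K^*$. It then has at most one pair missing from $\mathcal K^*$. Since line 5 has terminated, it has none. So the merge stays within a part of $\mathcal K^*$.

Now fix a prepared $\mathcal J$ that does not depend on the probes. Call a step of its scan *busy* if the draft before that step has $\sum_ip_i\psi_i>1/\sigma$, and *quiet* otherwise.

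The events in Lemma 3.4 are disjoint for different $i$. Hence a busy step makes a merge with conditional probability at least $\kappa$. There are fewer than $n$ merges, so the probability of having at least $M_1$ busy steps is at most

$$\Pr[\mathrm{Bin}(M_1,\kappa)<n]\le e^{-Cn/8}.$$

Thus w.h.p. the scan has at least $M_2$ quiet steps.

**Item 1.** Scan from $\mathcal K_1\preceq\mathcal K^*$. By Lemma 3.4, the draft $\mathcal K$ before any quiet step satisfies

$$\sum_i\frac{w_i}{W}\cdot\frac{\sqrt{d_{\mathcal K}(S_i)}}{20s}\le\sum_ip_i\psi_i\le\frac1\sigma.$$

Since $\mathcal K\preceq\mathcal K^*$, item 1 follows.

**Item 2.** Fix $i$ and scan from $\mathcal K_1\vee\mathcal J_i$. This draft is prepared and does not depend on the probes. The current defect $d$ of $S_i$ never exceeds $w_i^2$. In a quiet step $\Psi=1/\sigma$, so $d$ drops by one with conditional probability at least

$$\kappa\cdot\frac{w_i}W\cdot\frac{\sigma\sqrt d}{20s}\ge\rho d.$$

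A quiet step therefore multiplies the expected defect by at most $e^{-\rho}$, and no step increases it. So $d\,e^{\rho\tau}$ is a supermartingale, where $\tau$ counts the quiet steps so far. The probability that the scan ends with $d\ge1$ and $\tau\ge M_2$ is at most $se^{-\rho M_2}\le n^{1-C}$.

By a union bound, w.h.p. the $i$-th scan ends with zero defect on $S_i$ for every $i$. We finish by induction on $i$. If $\mathcal K^*$ has zero defect on $S_1,\dots,S_{i-1}$, then $\mathcal K_1\vee\mathcal J_i\preceq\mathcal K^*$. The last draft of the $i$-th scan then refines $\mathcal K^*$, and so $d_{\mathcal K^*}(S_i)=0$. $\square$

### 3.3 Deferred Proofs

#### 3.3.1 Heavy Classes

We use the following published result.

**Theorem 3.5 ([BMS25, Theorem 4.1]).** *For $2\le\sigma\le\sqrt N$ and $\delta>0$, any partition of $N$ elements can be learned non-adaptively with probability $1-\delta$ using*
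$$O\big((N^2/\sigma^2)\log(N/\delta)+N\log^4(N/\delta)\log\sigma\big)$$
*weak queries of size at most $\sigma$.*

If $\sigma>\sqrt N$, we use size $\lfloor\sqrt N\rfloor$ instead, and if $N<4$, we query all pairs. Thus for every $\sigma\ge2$, the partition on any $N\le n$ elements can be learned w.h.p. with $\widetilde O(N+N^2/\sigma^2)$ non-adaptive queries.

*Proof of Lemma 3.2.* Let $N=\lceil CL\ln n\rceil$. If $N\ge n$, learn all of $\mathcal P$, which is within the stated bound.

Otherwise, let $Y$ be the set of elements seen in $N$ independent draws from $\mu$. W.h.p. it meets every class of measure at least $1/L$. Split $U$ into at most $2n/N$ groups of size at most $N$. For each group $G$, learn the partition on $G\cup Y$, and merge along all same-class pairs found. Every class that meets $Y$ becomes a single part. The cost is $(2n/N)\cdot\widetilde O(N+N^2/\sigma^2)=\widetilde O(n+nL/\sigma^2)$. $\square$

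#### 3.3.2 The Single Pair Test

*Proof of Lemma 3.3.* There is a family of $\lceil24\ln\sigma\rceil$ subsets of $[\sigma]$ such that, for all distinct $u,v,w$, some member contains $u$ and $v$ but not $w$. Indeed, uniformly random subsets fail with probability at most $\sigma^3(7/8)^{24\ln\sigma}<1$. Add $[\sigma]$ itself to the family. For each member, query the set of entries at those positions.

Given a draft, call a member *positive* if its query has positive defect. Equivalently, the member contains a missing pair of positions. If no member is positive, there is no missing pair.

Otherwise, the intersection of the positive members equals the intersection of the missing pairs. Each positive member contains a missing pair, which gives one inclusion. For the other, a position outside some missing pair is avoided by a member containing that pair. Finally, this intersection has size two exactly when there is one missing pair. $\square$

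#### 3.3.3 The Progress Lemma

Let $\beta_i(t)$ be the probability that $t$ independent uniform elements of $S_i$ contain at least one missing pair.

**Claim 3.6 (Isolation).** *For $1\le t\le s$, we have $\beta_i(t)\le t\psi_i$.*

*Proof.* For $t\ge2$, delete a uniformly random position from a sample of length $t$. If the sample has exactly one missing pair, the deletion destroys it with probability $2/t$. If it has several, at most one position belongs to all of them, so all are destroyed with probability at most $1/t$. Hence

$$\beta_i(t-1)\ge\beta_i(t)-\frac{\beta_i(t)+\gamma_i(t)}t.$$

Rearranging gives

$$\frac{\beta_i(t)}t\le\frac{\beta_i(t-1)}{t-1}+\frac{\gamma_i(t)}{t(t-1)}.$$

Sum these inequalities and use $\beta_i(1)=0$. $\square$

*Proof of Lemma 3.4.* For the first assertion, assume $d=d_{\mathcal K}(S_i)\ge1$ and put $N=|S_i|$. A class spread over $j$ parts within $S_i$ supplies $\lfloor j/2\rfloor\ge(j-1)/2$ disjoint missing pairs. So $S_i$ contains $g\ge d/2$ disjoint missing pairs.

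Take $t=\lceil N/\sqrt g\rceil$. Since $1\le g\le N/2$, we have $2\le t\le s$ and $t\le2N/\sqrt g$. In a sample of length $t$, let $Z$ count the pairs of positions that carry one of these $g$ pairs. Then

$$\mathbb EZ=t(t-1)g/N^2\ge1/2.$$

Separating equal, disjoint and overlapping pairs of positions gives

$$\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2+t(t-1)(t-2)\frac{2g}{N^3}\le3\,\mathbb EZ+(\mathbb EZ)^2.$$

Thus $\beta_i(t)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/7$. By Claim 3.6,

$$\psi_i\ge\frac1{7t}\ge\frac{\sqrt g}{14N}\ge\frac{\sqrt d}{20s}.$$

For the second assertion, fix $t\in\{2,\dots,s\}$. Let $b$ be the largest power of two that is at most $\max\{1,1/(4t\Psi)\}$. Then

$$bt\le\sigma,\qquad b\ge\frac1{8t\Psi},\qquad(b-1)t\Psi\le\frac14.$$

A probe uses these values of $t$ and $b$ with probability at least $1/((t-1)H\log_2\sigma)$. Condition on this choice.

Any specified piece has source $i$ and exactly one missing pair with probability $p_i\gamma_i(t)$. Condition on such a piece and its entries. A second missing pair can arise in two ways.

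- **Within another piece.** By Claim 3.6, this has probability at most $(b-1)\sum_jp_j\beta_j(t)\le(b-1)t\Psi\le1/4$.
- **Between two pieces.** Of two positions in different pieces, at least one lies outside the specified piece. Its entry has law $\mu$ and is independent of the other entry. Since the draft is prepared, the pair is missing with probability at most $1/(2\sigma^2)$. There are at most $\sigma^2/2$ pairs, so the total is at most $1/4$.

So with probability at least $1/2$ there is no second missing pair. The successful events for the $b$ pieces are disjoint, and their total probability is at least

$$\frac{b\,p_i\gamma_i(t)}2\ge\frac{p_i\gamma_i(t)}{16t\Psi}.$$

Multiplying by the probability of choosing $(t,b)$ and summing over $t$ gives $\kappa p_i\psi_i/\Psi$. $\square$

## 4 Low-Round Simulations

We now prove Theorem 1.2 and the upper bound in Theorem 1.4. Fix the coins of the strong query algorithm $\mathcal A$. We may assume $Q\le n^2$, since otherwise we can query all pairs. We may also discard empty queries and empty rounds. Every union bound below is then over polynomially many events. If a failure would make a simulation exceed its query budget, it stops.

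We simulate $\mathcal A$ one round at a time. Let $S_1,\dots,S_q$ be its queries in the current round. It suffices to find a draft with zero defect on all of them.

### 4.1 Keeping the Number of Rounds

Run $\mathsf{Mix}$ from the all-singletons draft with $w_i=\sqrt s$. Every defect is below $s=w_i^2$, so Theorem 3.1(2) applies. The cost is $\widetilde O(n+qs^{3/2}/\sigma)$ for this round, and $\widetilde O(rn+Qs^{3/2}/\sigma)$ overall.

Taking $\sigma=s$ proves Theorem 1.2(1). In Theorem 1.4 we have $n\le Q\le Qs^{3/2}/\sigma$, so its upper bound follows too. $\square$

### 4.2 Doubling the Number of Rounds

In the first weak round, query every $S_i$. In parallel, run $\mathsf{Mix}$ from the all-singletons draft with $w_i=1$ and $\sigma=s$, and let $\mathcal K$ be its output. We now know each defect $d_i=d_{\mathcal K}(S_i)$ exactly. By Theorem 3.1(1),

$$\sum_i\sqrt{d_i}\le20q.$$

In the second weak round, run $\mathsf{Mix}$ from $\mathcal K$ with fresh randomness, $\sigma=s$, and $w_i=\max\{1,\sqrt{d_i}\}$. Then $W\le21q$, and Theorem 3.1(2) makes all defects zero.

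Each of the two rounds costs $\widetilde O(n+q)$. Summing over the rounds of $\mathcal A$ proves Theorem 1.2(2). $\square$

### 4.3 One Extra Round

Here a single preliminary round collects a sample that lets us estimate the defects in all later rounds. Let

$$a=\big\lceil(n^2/(Qs^2))^{2/3}\big\rceil,$$

so that $1\le a\le n$. A *small pair* is a pair of distinct elements in the same class, where that class has size less than $a$.

**The preliminary round.** We do two things in parallel, using queries of size at most $s$.

1. Apply Lemma 3.2 with the uniform distribution and $L=n/a$. In the resulting draft $\mathcal K_0$, the parts of size at least $a$ are exactly the classes of size at least $a$. So every missing pair is small, and we know which elements lie in classes of size less than $a$.
2. Choose $\lceil C\log_2n\rceil$ independent uniformly random colorings of $U$ with $a$ colors. Use Theorem 3.5 to learn the partition on every color set of every coloring.

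By Chernoff bounds, w.h.p. each color set has $O((n/a)\log n)$ elements. Both steps therefore cost $\widetilde O(n+n^2/(as^2))$.

Call a small pair *observed* if it is monochromatic in some coloring. The simulator knows all observed pairs. W.h.p. every class of size less than $a$ has $O(\log n)$ elements of each color in each coloring. So there are $O(n\log^2n)$ observed pairs in total.

**Estimating defects.** Consider a round $S_1,\dots,S_q$ of the true run of $\mathcal A$ on $\mathcal P$. Let $E_i$ be the set of small pairs contained in $S_i$ but in none of $S_1,\dots,S_{i-1}$. These sets are disjoint and do not depend on the colorings. Let $o_i$ be the number of observed pairs in $E_i$. The simulator can compute $o_i$ when it reaches this round.

**Claim 4.1.** *W.h.p., $|E_i|\le8a(o_i+1)$ for every query in every round.*

*Proof.* Assume $|E_i|\ge8a$. In one coloring, each pair is monochromatic with probability $1/a$, and these events are pairwise independent. By Chebyshev's inequality, fewer than $|E_i|/(2a)$ pairs of $E_i$ are monochromatic with probability at most $4a/|E_i|\le1/2$. This happens in all the colorings with probability at most $n^{-C}$. Otherwise $o_i\ge|E_i|/(2a)$. A union bound over the queries completes the proof. $\square$

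**Simulating a round.** Run $\mathsf{Mix}$ from $\mathcal K_0$ with fresh randomness, $\sigma=s$, and $w_i=\sqrt{8a(o_i+1)}$. Every pair in $S_i$ that is missing from $\mathcal J_i$ belongs to $E_i$. Hence $d_{\mathcal J_i}(S_i)\le|E_i|\le w_i^2$, and Theorem 3.1(2) applies. By Cauchy–Schwarz and $q,n\le Q$,

$$W\le\sqrt{8aq\Big(q+\sum_io_i\Big)}=\widetilde O(Q\sqrt a).$$

For fixed $r$, the simulation takes $r+1$ rounds, and its total cost is

$$\widetilde O\Big(Q\sqrt a+\frac{n^2}{as^2}\Big)=\widetilde O\big((Qn/s)^{2/3}\big).$$

This proves Theorem 1.2(3). $\square$

## References

[AB19] H. Abasi and N. H. Bshouty. On learning graphs with edge-detecting queries. *ALT*, 2019.

[ABK+04] N. Alon, R. Beigel, S. Kasif, S. Rudich and B. Sudakov. Learning a hidden matching. *SIAM J. Comput.*, 2004.

[AC08] D. Angluin and J. Chen. Learning a hidden graph using $O(\log n)$ queries per edge. *J. Comput. Syst. Sci.*, 2008.

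[AGM12] K. J. Ahn, S. Guha and A. McGregor. Analyzing graph structure via linear measurements. *SODA*, 2012.

[BLMS24] H. Black, E. Lee, A. Mazumdar and B. Saha. Clustering with non-adaptive subset queries. *NeurIPS*, 2024. arXiv:2409.10908.

[BMS25] H. Black, A. Mazumdar and B. Saha. Learning partitions with optimal query and round complexities. *COLT*, 2025. arXiv:2505.05009.

[CDS26] D. Chakrabarty, A. Dudeja and D. Saulpic. Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176, 2026.

[CG18] C. L. Canonne and T. Gur. An adaptivity hierarchy theorem for property testing. *Computational Complexity*, 2018.

[CL24] D. Chakrabarty and H. Liao. Learning partitions using rank queries. *FSTTCS*, 2024. arXiv:2409.13092.

[GGJZ19] V. Gandikota, E. Grigorescu, S. Jaggi and S. Zhou. Nearly optimal sparse group testing. *IEEE Trans. Inf. Theory*, 2019.

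[KKT95] D. R. Karger, P. N. Klein and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 1995.

[NW93] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

[RS07] L. Reyzin and N. Srivastava. Learning and verifying graphs using queries with a focus on edge counting. *ALT*, 2007.

[WKFF12] J. Wang, T. Kraska, M. J. Franklin and J. Feng. CrowdER: Crowdsourcing entity resolution. *PVLDB*, 2012.
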